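# Correlations and the Expressive Capacity of Qubit Systems: Tight Limits for Locally Encoded Scalar Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of functions that a quantum system can express from finitely many shots has been observed to rise with the total correlation of its measured bits. We determine how large this effect can be. A scalar input, uniform on $[-1,1]$, drives $L$ qubits for a time $T$ through single-qubit $z$ fields of at most unit strength. Input-independent interactions, ancillas, channels and the final measurement are arbitrary, and the readout is linear in the outcome frequencies from $S$ shots. For $T\ge2\pi$ and $S\le e^{LT}$, we prove that the largest expressive capacity with time-averaged expected total correlation at most $\kappa$ is

$$T\min\Big\{L,\sqrt{L(1+\ln S+S\kappa)}\Big\}$$

up to absolute constant factors. If instead the state has entanglement depth at most $k$ throughout the encoding, the optimum is of order $T\min\{L,\sqrt{kL(1+\ln S)}\}$. A system that stays uncorrelated, or stays separable, therefore needs exponentially many shots to match the capacity that an entangled system reaches in one. The correlation must be recorded during the encoding: we give a circuit with $T=\pi$ whose output bits are independent and whose single-shot capacity is of order $L$.

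## I. Introduction

A quantum device used for learning turns each input into a probability distribution, and a user sees only samples from it. Hu *et al.* [1,2], extending the information processing capacity of Ref. [3], counted the orthogonal functions that a linear readout can recover from $S$ samples. They called this count the expressive capacity (EC). In circuit experiments and annealer simulations, they found that the EC rises and falls together with the expected total correlation (ETC) of the measured bits. They presented this as an empirical trend and noted that a last layer of CNOT gates can change the ETC without changing the EC. It remained open whether correlation is needed for a large capacity, and how much capacity a given amount of it can support.

Several bounds are known nearby. The spectrum of the encoding limits the available frequencies [4], and high frequencies are weak in typical circuits [5,6]. Polloreno argued that physical constraints make the capacity polynomial in system size [7]. Li *et al.* bounded a related capacity by a quadratic Holevo quantity of the readout state [8]. Closest to our setting, Sulimov and Lehmann [9] computed ceilings on Fourier coefficients after a single upload on a product state, and reported from a companion paper the bound $e^{-\omega^2/2L}$ at frequency $\omega$. Exponential advantages of entangled probes are also known for sensing stochastic signals [10,11]. In metrology, entanglement depth bounds the quantum Fisher information [12–14], which suggests about $T\sqrt{kLS}$ distinguishable inputs. To our knowledge, none of these results bounds the EC by the ETC, or gives its optimal shot dependence for mixed states of bounded entanglement depth under arbitrary intermediate channels.

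Here we answer both questions for a uniform scalar input coupled through bounded single-qubit $z$ fields, a class containing both ansätze of Ref. [1]. The main result bounds the EC by a time integral involving the ETC. A second result bounds the whole eigentask spectrum by the entanglement depth, so classical correlation alone cannot improve the order of the optimal capacity. For $T\ge2\pi$ and $S\le e^{LT}$, explicit processes attain both capacity bounds, capped at order $LT$, up to absolute constants.

The two resources act differently. Entanglement depth multiplies $\ln S$, whereas total correlation multiplies $S$. With $1/L$ nats of correlation, $L^2$ shots suffice for a capacity of order $LT$. With none, $e^{\Omega(L)}$ shots are required.

## II. Theoretical Analysis

### A. Encoding Processes and Sampling Noise

Notation is collected in Appendix A. A *process* acts on $L$ data qubits and any finite collection of finite-dimensional ancillas, starting from a state independent of the input $u\in[-1,1]$. For $0\le t\le T$ the Hamiltonian is

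$$H_0(t)+uH_1(t),\qquad H_1(t)=\frac12\sum_{l=1}^Lh_l(t)\sigma_l^z,\qquad |h_l(t)|\le1. \tag{1}$$

Both terms are piecewise constant in $t$. The term $H_0$ may act on the whole system, with any strength. Arbitrary $u$-independent channels may be applied at finitely many instants, which accommodates gates, noise, and measurement with feedback. We write $\rho_t(u)$ for the state. The process ends with a POVM $\{M_j\}$ having finitely many outcomes.

For the circuit ansatz of Ref. [1], $T$ is the number of blocks times $\max_l|\theta_l^I|$. For its Hamiltonian ansatz run for time $t$, we have $T=2t\max_l|h_l^I|$.

Unless stated otherwise, $u$ is uniform. The features are $x_j(u)=\operatorname{Tr}[M_j\rho_T(u)]$, and $\bar{\mathbf X}(u)$ is the vector of empirical frequencies from $S$ shots. We discard outcomes with $\mathbb E_ux_j=0$. A real function with $\mathbb E_uf^2=1$ has capacity

$$C_S[f]=1-\min_{\mathbf w}\mathbb E\,(f-\mathbf w\cdot\bar{\mathbf X})^2,$$

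where the expectation is over inputs and shots. The EC is the sum of $C_S[f]$ over an orthonormal basis. We denote it by $\mathcal C(S)$; it is $C_T$ in Ref. [1]. Put

$$\mathbf G=\mathbb E_u[\mathbf x\mathbf x^{\mathsf T}],\qquad \mathbf D=\operatorname{diag}(\mathbb E_u\mathbf x),\qquad \mathbf V=\mathbf D-\mathbf G.$$

The capacity formula of Ref. [1] is

$$\mathcal C(S)=\operatorname{Tr}\big[(\mathbf G+\mathbf V/S)^{-1}\mathbf G\big]=\sum_{n\ge0}\frac1{1+\beta_n^2/S}. \tag{2}$$

The eigentask noise-to-signal ratios $\beta_0^2\le\beta_1^2\le\cdots$ are determined by the eigenvalues $\alpha_n=(1+\beta_n^2)^{-1}$ of $\mathbf D^{-1}\mathbf G$. Beyond the rank we set $\alpha_n=0$.

### B. Capacity and Total Correlation

Suppose the process is stopped at time $t$ and the data qubits are measured in the computational basis. Let $P_{t,u}$ be the distribution of the bit string and $P^{(l)}_{t,u}$ its one-bit marginals. The total correlation, in nats, and the ETC are

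$$\mathcal T_t(u)=D\Big(P_{t,u}\,\Big\|\,\prod_lP^{(l)}_{t,u}\Big),\qquad \bar{\mathcal T}_t=\mathbb E_u\mathcal T_t(u), \tag{3}$$

where $D$ is relative entropy. Ref. [1] evaluates this quantity at the end of the process.

**Theorem 1.** *For every process of Sec. II A with uniform input, and every integer $S\ge1$,*

$$\mathcal C(S)\le26\,T\sqrt{L\ln S}+203\int_0^T\!\sqrt{L\,(1+S\bar{\mathcal T}_t)}\,dt+12\ln[S(1+LT)]+59. \tag{4}$$

*Whatever the correlations, one also has*

$$\mathcal C(S)\le18LT+12\ln[S(1+LT)]+59. \tag{5}$$

Equation (5) is the ceiling expected from frequency counting [4]. The new content is Eq. (4). Its right side can be obtained from bit-string statistics of the data qubits alone, and it is independent of the interactions, the ancillas and the number of outcomes.

The proof, in Appendix C, follows the polynomial degree of the state as a function of $u$. We first pair the purified state with its complex conjugate, which cancels the input-dependent mean of $H_1$. The degree then grows at a rate set by the fluctuations of $H_1$. Fluctuations up to $\sqrt{2L\ln S}$ give the first term of Eq. (4), and the total correlation controls the excess.

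### C. Capacity at Bounded Entanglement Depth

Total correlation also counts classical correlation, so Theorem 1 does not show that entanglement is needed. Call a pure state *$k$-producible* if it factorizes over a partition of the data qubits and ancillas into blocks, each containing at most $k$ data qubits. Mixtures of such states, with possibly different partitions, are also called $k$-producible, or of entanglement depth at most $k$. Fully separable states are $1$-producible.

**Theorem 2.** *Suppose that a process of Sec. II A has $\rho_t(u)$ $k$-producible for all $0<t<T$ and all $u\in[-1,1]$. Then, for any input distribution on $[-1,1]$ and every $n\geq 0$,*

$$1+\beta_n^2\ \ge\ \frac1{21}\exp\Big(\min\Big\{\frac{n^2}{2048\,kLT^2},\ \frac n{32}\Big\}\Big). \tag{6}$$

*Consequently, with $\Lambda=1+\ln S$ and an absolute implied constant,*

$$\mathcal C(S)=O\big(T\sqrt{kL\Lambda}+\Lambda\big). \tag{7}$$

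The hypothesis concerns only the states that occur. The controls may be capable of creating entanglement, and the final measurement may be entangled. The decomposition into product states may also vary arbitrarily with $t$ and $u$, so one cannot follow its pure components through the process. The proof in Appendix D instead replaces the encoding generator by a map of much smaller norm that acts almost identically on every $k$-producible state.

## III. Constructions

### A. Attaining the Bounds

We write $\asymp$ for equality up to absolute constant factors.

**Theorem 3.** *Let the input be uniform, $T\ge2\pi$, $1\le S\le e^{LT}$ and $\Lambda=1+\ln S$.*

*(a) For every $\kappa\ge0$, among processes with $T^{-1}\int_0^T\bar{\mathcal T}_t\,dt\le\kappa$,*

$$\sup\mathcal C(S)\asymp T\min\big\{L,\sqrt{L(\Lambda+S\kappa)}\big\}. \tag{8}$$

*(b) For every integer $1\le k\le L$, among processes satisfying the hypothesis of Theorem 2,*

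$$\sup\mathcal C(S)\asymp T\min\big\{L,\sqrt{kL\Lambda}\big\}. \tag{9}$$

The constructions, given in Appendix E, may depend on $S$. They use an ancillary counter and a collective measurement. To attain Eq. (8), we place all the correlation in a component of the state that has probability $1/S$ and a broad distribution of Hamming weights. The measurement heralds that component, as in metrology with abstention [15], and the linear readout compensates for its rarity.

In particular, for $T\ge2\pi$ and a sufficiently small absolute constant $c>0$, the least number of shots for which $\mathcal C(S)\ge cLT$ is possible behaves as follows.

| Constraint during the encoding | Shots |
|---|---|
| Zero total correlation | $e^{\Theta(L)}$ |
| $1$-producible, with any classical correlation | $e^{\Theta(L)}$ |
| Entanglement depth $k=o(L)$ | $e^{\Theta(L/k)}$ |
| Time-averaged ETC at most $\kappa$, where $1/\mathrm{poly}(L)\le\kappa\le L$ | $\Theta(L/\kappa)$ |
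| None | $1$ |

For $\kappa\le1$, our construction has quantum Fisher information at most $LT^2$, within the standard quantum limit. At $\kappa=1$ it nevertheless reaches capacity of order $LT$ with $L$ shots. Theorem 2 therefore cannot be deduced from the Fisher-information bound alone.

### B. Large Capacity with Uncorrelated Outputs

The history $\bar{\mathcal T}_t$ in Theorem 1 cannot be replaced by its final value.

**Proposition 4.** *For every $L\ge192$ there is an ancilla-free unitary circuit with $T=\pi$ whose final state is a product state for every input, and whose computational-basis measurement has $\mathcal C(1)\ge L/768$ for uniform input.*

Its readout ETC is zero, and inserting that value into Eq. (4) would give $O(\sqrt L)$. The circuit is a version of nonadaptive phase estimation [16,17]. We bound its capacity in Appendix F.

## IV. Discussion

For locally encoded scalar inputs, the trend reported in Ref. [1] reflects a real constraint. A capacity of higher order than the uncorrelated optimum requires both total correlation and entanglement while the input is being written. Theorem 3 gives the largest gain that each resource permits. Neither resource guarantees a gain, since a later channel can erase the input.

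Our constants are too large to constrain the six-qubit experiments of Ref. [1], so the results concern scaling. They apply to the linear readout that defines the EC and do not cover nonlinear processing across shots. We have not determined the optimum under both constraints at once, or for vector inputs. It would also be useful to know whether Eq. (4) survives when the total correlation is replaced by its convex roof, which vanishes on separable states.

## References

[1] F. Hu *et al.*, *Quantifying the expressive capacity of quantum systems: Fundamental limits and eigentasks*, arXiv:2301.00042.

[2] F. Hu *et al.*, Phys. Rev. X **13**, 041020 (2023).

[3] J. Dambre, D. Verstraeten, B. Schrauwen and S. Massar, Sci. Rep. **2**, 514 (2012).

[4] M. Schuld, R. Sweke and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[5] A. Barthe and A. Pérez-Salinas, Quantum **8**, 1523 (2024).

[6] H. Mhiri *et al.*, Quantum **9**, 1847 (2025).

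[7] A. M. Polloreno, *Restrictions on physical stochastic reservoir computers*, arXiv:2307.14474.

[8] H. J. Li *et al.*, *Learning capacity of noisy quantum temporal processors*, arXiv:2612.07737.

[9] P. Sulimov and C. Lehmann, *Hidden selection rules and amplitude ceilings in quantum Fourier models*, arXiv:2611.01314. Their companion paper, *Quantum models pay for non-linearity in data encodings* (2026), is cited as described there.

[10] Y.-X. Wang *et al.*, *Exponential entanglement advantage in sensing correlated noise*, arXiv:2410.05878.

[11] S. Prabhu *et al.*, *Exponential advantage in quantum sensing of correlated parameters*, arXiv:2504.21745.

[12] V. Giovannetti, S. Lloyd and L. Maccone, Phys. Rev. Lett. **96**, 010401 (2006).

[13] P. Hyllus *et al.*, Phys. Rev. A **85**, 022321 (2012).

[14] G. Tóth, Phys. Rev. A **85**, 022322 (2012).

[15] B. Gendra *et al.*, Phys. Rev. Lett. **110**, 100501 (2013).

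[16] A. Yu. Kitaev, arXiv:quant-ph/9511026.

[17] B. L. Higgins *et al.*, New J. Phys. **11**, 073023 (2009).

[18] B. Carl and H. Triebel, Math. Ann. **251**, 129 (1980).

[19] R. P. Boas, *Entire Functions* (Academic Press, 1954), Ch. 11.

[20] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977), Ch. 10, Lemma 7.

## Appendix A: Table of Symbols

| Symbol | Meaning |
|---|---|
| $L,\ T,\ S$ | Number of data qubits, encoding time, number of shots |
| $\Lambda$ | $1+\ln S$ |
| $x_j(u)$ | Probability of outcome $j$ |
| $C_S[f],\ \mathcal C(S)$ | Capacity of $f$, expressive capacity |
| $\beta_n^2,\ \alpha_n$ | Noise-to-signal eigenvalue, $(1+\beta_n^2)^{-1}$ |
| $\bar{\mathcal T}_t,\ \kappa$ | ETC at time $t$, bound on its time average |
| $k$ | Entanglement depth |
| $y_+$ | $\max\{y,0\}$ |

## Appendix B: Capacity bounds from approximation

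For $\mathbb E_uf^2=1$, put $\mathbf c=\mathbb E_u[f\mathbf x]$. The mean squared error of the weights $\mathbf w$ is $1-2\mathbf w\cdot\mathbf c+\mathbf w^{\mathsf T}(\mathbf G+\mathbf V/S)\mathbf w$. Hence

$$C_S[f]=\max_{\mathbf w\ne0}\frac{(\mathbf w\cdot\mathbf c)^2}{\mathbf w^{\mathsf T}(\mathbf G+\mathbf V/S)\mathbf w}\le\min\Big\{1,\ S\sum_j\frac{c_j^2}{\mathbb E_ux_j}\Big\}, \tag{B1}$$

where we used $\mathbf G+\mathbf V/S\succeq\mathbf D/S$. Let $\mathcal F$ be a finite-dimensional space of functions. Sum Eq. (B1) over orthonormal bases of $\mathcal F$ and $\mathcal F^\perp$, using the first bound on $\mathcal F$ and the second on $\mathcal F^\perp$. Parseval's identity gives

$$\mathcal C(S)\le\dim\mathcal F+S\sum_j\frac{\operatorname{dist}_{L^2}(x_j,\mathcal F)^2}{\mathbb E_ux_j}. \tag{B2}$$

### 1. Approximating amplitudes

**Lemma B1.** *Let $u$ be uniform and $x_j(u)=\|a_j(u)\|^2$, where each $a_j$ is continuous with values in a finite-dimensional Hilbert space. Suppose $a_j$ is uniformly within $\delta_j$ of a vector-valued polynomial of degree at most $m$. Then*

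$$\mathcal C(S)\le6m+1+81S\sum_j\delta_j^2.$$

*Proof.* We use a standard operator of de la Vallée Poussin type. Identify $u$ with the third coordinate of a uniform point on the unit sphere in $\mathbb R^3$. Let $Z_m(\xi,\eta)$ be the reproducing kernel of the spherical polynomials of degree at most $m$, for normalized surface measure. It is symmetric and rotation invariant, and

$$\int Z_m(\xi,\eta)^2d\eta=Z_m(\xi,\xi)=(m+1)^2.$$

Define

$$(\Pi a)(\xi)=(m+1)^{-2}\int Z_{2m}(\xi,\eta)Z_m(\xi,\eta)\,a(\eta)\,d\eta.$$

If $a$ has degree at most $m$, then $Z_m(\xi,\cdot)a$ has degree at most $2m$, so $\Pi a=a$. By rotation invariance, $\Pi$ sends functions of $u$ to polynomials in $u$ of degree at most $3m$. By Cauchy–Schwarz, its kernel has $L^1$ norm at most $(2m+1)/(m+1)<2$ in either variable. Thus $\Pi$ has norm at most $2$ on both $L^\infty$ and $L^2$, also for vector-valued functions.

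It follows that $\|a_j-\Pi a_j\|_{L^\infty}\le3\delta_j$ and $\|\Pi a_j\|_{L^2}\le2(\mathbb E_ux_j)^{1/2}$. The polynomial $\tilde x_j(u)=\|\Pi a_j(u)\|^2$ has degree at most $6m$ and satisfies

$$|x_j(u)-\tilde x_j(u)|\le3\delta_j\big(\|a_j(u)\|+\|\Pi a_j(u)\|\big).$$

Therefore $\|x_j-\tilde x_j\|_{L^2}^2\le81\delta_j^2\,\mathbb E_ux_j$. Apply Eq. (B2). ∎

### 2. Approximating probabilities

The next lemma uses the volume argument of Carl and Triebel [18].

**Lemma B2.** *Suppose $\sum_j|x_j(u)-\tilde x_j(u)|\le\delta\le1$ for all $u$, where $\delta>0$ and all $\tilde x_j$ belong to an $m$-dimensional space of bounded measurable real functions. Then $\alpha_{2m-1}\le4\sqrt{5\delta}$ for every input distribution.*

*Proof.* The matrix $\mathbf B=\mathbf D^{-1}\mathbf G$ acts by

$$(\mathbf B\mathbf w)_j=\mathbb E_u[x_j\,(\mathbf w\cdot\mathbf x)]/\mathbb E_ux_j,$$

so it is a contraction in the maximum norm. Replacing $\mathbf w\cdot\mathbf x$ by $\mathbf w\cdot\tilde{\mathbf x}$ defines a matrix $\tilde{\mathbf B}$ of rank at most $m$ with $\|\mathbf B-\tilde{\mathbf B}\|_{\infty\to\infty}\le\delta$.

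We may assume $\alpha_{2m-1}>0$. The matrix $\mathbf B$ is similar to a real symmetric matrix. Let $\mathcal W$ be the span of its first $2m$ eigenvectors, and let $\mathcal U$ be the unit ball of $\mathcal W$ in the maximum norm.

The set $\tilde{\mathbf B}\mathcal U$ lies in a ball of radius $2$ in a space of dimension at most $m$. It can therefore be covered by at most $(1+4/\delta)^m\le(5/\delta)^m$ balls of radius $\delta$. Hence $\mathbf B\mathcal U\subset\mathcal W$ is covered by that many subsets of $\mathcal W$ of diameter at most $4\delta$. Each lies in a translate of $4\delta\,\mathcal U$. Comparing volumes in $\mathcal W$ gives

$$\alpha_{2m-1}^{2m}\le\det(\mathbf B|_{\mathcal W})\le(5/\delta)^m(4\delta)^{2m}.\qquad∎$$

## Appendix C: Proof of Theorem 1

### 1. The doubled state

Purify the initial state and dilate every channel using fresh ancillas. This changes neither the features nor $P_{t,u}$. We obtain a pure state $\psi_t(u)$ evolving under Eq. (1) and finitely many $u$-independent unitaries. Set

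$$\Phi_t(u)=\psi_t(u)\otimes\overline{\psi_t(u)},$$

with conjugation in the computational basis. Then $x_j(u)=\|A_j\Phi_T(u)\|^2$, where $A_j=M_j^{1/2}\otimes I$ and $\sum_jA_j^\dagger A_j=I$. Between the unitaries,

$$i\partial_t\Phi=(\Gamma_0+u\Gamma)\Phi,\qquad\Gamma=H_1\otimes I-I\otimes H_1,$$

where $\Gamma_0=H_0\otimes I-I\otimes\overline{H_0}$ is Hermitian.

Fix $R\ge0$. Let $\Gamma_<$ be obtained by clipping the eigenvalues of $\Gamma$ to $[-R,R]$, and put $\Gamma_>=\Gamma-\Gamma_<$. Both are Hermitian and independent of $u$, with $\|\Gamma_<\|\le R$ and $\|\Gamma_>\|\le L$. Define

$$\varepsilon_t^2=\mathbb E_u\|\Gamma_>\Phi_t(u)\|^2.$$

### 2. Total correlation controls the excess

**Lemma C1.** $\ \varepsilon_t^2\le4L\big(\bar{\mathcal T}_t+e^{-R^2/2L}\big)$.

*Proof.* Fix $t$ and $u$. Write $P=P_{t,u}$ and let $P^\times$ be the product of its marginals. On a pair of strings $(b,b')$, the operator $\Gamma$ takes the value $\gamma=\sum_lh_l(b'_l-b_l)$. Thus

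$$\|\Gamma_>\Phi_t(u)\|^2=\mathbb E_{P\otimes P}(|\gamma|-R)_+^2.$$

Under $Q=P^\times\otimes P^\times$, the differences $b'_l-b_l$ are independent and symmetric, and each is nonzero with probability at most $1/2$. Hence $\mathbb E_Qe^{s\gamma}\le\cosh^{2L}(s/2)\le e^{s^2L/4}$. Set $s=Z/\sqrt L$ and average over a standard normal $Z$ to obtain $\mathbb E_Qe^{\gamma^2/2L}\le\sqrt2$.

The variable $X=(|\gamma|-R)_+^2/2L$ satisfies $e^X\le1+e^{(\gamma^2-R^2)/2L}$. The Donsker–Varadhan inequality now gives

$$\mathbb E_{P\otimes P}X\le D(P\otimes P\|Q)+\ln\mathbb E_Qe^X\le2\mathcal T_t(u)+\sqrt2\,e^{-R^2/2L}.$$

Multiply by $2L$ and average over $u$. ∎

### 3. Growth of the polynomial degree

Expand

$$\Phi_t(\cos\theta)=\sum_{n\in\mathbb Z}\phi_n(t)e^{in\theta},\qquad\phi_{-n}=\phi_n.$$

The evolution equation extends $\Phi_t$ to an entire function of $u$. The coefficients therefore decay faster than any exponential, uniformly in $t$, which justifies the termwise operations below.

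**Lemma C2.** *For $\nu\ge1$ and $q=\lceil3RT+2\nu\rceil$,*

$$\Big(\sum_{n>q}(n-q)^2\|\phi_n(T)\|^2\Big)^{1/2}\le\Delta:=(1+LT)e^{-\nu}+\frac98\int_0^T\varepsilon_t\,dt.$$

*Proof.* We use a moving weight, as is usual in propagation estimates. Let

$$g(y)=\frac1\nu\int_0^\nu\ln(1+e^{y-s})\,ds.$$

Elementary properties of $\ln(1+e^y)$ give

$$(y-\nu)_+\le g(y)\le e^y,\qquad0<g''\le g'\le\min\{g,1\},\qquad g''\le\frac1\nu,\qquad\int_{\mathbb R}g''=1. \tag{C1}$$

In particular, $gg'$ is increasing and $(gg')'\le2gg'$. Therefore

$$g(y+1)^2-g(y-1)^2=2\int_{-1}^1(gg')(y+s)\,ds\le(1+e^2)(gg')(y)\le12(gg')(y). \tag{C2}$$

Write $g_n$ and $g'_n$ for the values of $g$ and $g'$ at $n-\nu-3Rt$, and put

$$Y(t)^2=\sum_ng_n^2\|\phi_n(t)\|^2>0.$$

Initially only $\phi_0$ is nonzero, so $Y(0)\le e^{-\nu}$. The instantaneous unitaries preserve each $\|\phi_n\|$. Between them,

$$i\dot\phi_n=\Gamma_0\phi_n+\tfrac12\Gamma(\phi_{n-1}+\phi_{n+1}).$$

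The Hermitian term $\Gamma_0$ does not contribute to $\dot Y$, and

$$Y\dot Y=-3R\sum_ng_ng'_n\|\phi_n\|^2+J(\Gamma_<)+J(\Gamma_>), \tag{C3}$$

where

$$J(A)=\tfrac12\operatorname{Im}\sum_ng_n^2\langle\phi_n,A(\phi_{n-1}+\phi_{n+1})\rangle.$$

*The clipped part.* Shifting an index gives

$$J(\Gamma_<)=\frac12\sum_n(g_{n+1}^2-g_n^2)\operatorname{Im}\langle\phi_{n+1},\Gamma_<\phi_n\rangle\le\frac R4\sum_n(g_{n+1}^2-g_{n-1}^2)\|\phi_n\|^2.$$

By Eq. (C2), the first two terms of Eq. (C3) have a nonpositive sum.

*The excess.* The number $\sum_n\langle g_n\phi_n,\Gamma_>(g_{n-1}\phi_{n-1}+g_{n+1}\phi_{n+1})\rangle$ is real. Subtracting it inside the imaginary part gives $J(\Gamma_>)=\operatorname{Im}\sum_n\langle g_n\phi_n,z_n\rangle$, where

$$z_n=a_n\Gamma_>\frac{\phi_{n-1}-\phi_{n+1}}2-b_n\Gamma_>\frac{\phi_{n-1}+\phi_{n+1}}2,$$

$$a_n=\frac{g_{n+1}-g_{n-1}}2,\qquad b_n=\frac{g_{n+1}-2g_n+g_{n-1}}2.$$

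Thus $\dot Y\le\|z\|_{\ell^2}$. Equation (C1) gives $0\le a_n\le1$, $0\le b_n\le1/(2\nu)$ and $\sum_nb_n=1/2$. Consequently $\|b\|_{\ell^2}\le1/(2\sqrt\nu)$.

Let $F(\theta)=\|\Gamma_>\Phi_t(\cos\theta)\|$. Then $F\le L$ and $\int_0^\pi F^2\sin\theta\,d\theta=2\varepsilon_t^2$.

The vectors multiplying $a_n$ are the Fourier coefficients of $i\sin\theta\,\Gamma_>\Phi_t(\cos\theta)$. By Parseval's identity, their contribution to $\|z\|_{\ell^2}$ is at most

$$\Big(\frac1\pi\int_0^\pi F^2\sin^2\theta\,d\theta\Big)^{1/2}\le\sqrt{2/\pi}\;\varepsilon_t.$$

The vectors multiplying $b_n$ are the Fourier coefficients of $\cos\theta\,\Gamma_>\Phi_t(\cos\theta)$, so each has norm at most $\pi^{-1}\int_0^\pi F\,d\theta$. For $\eta=2e^{-\nu}$,

$$\int_\eta^{\pi-\eta}\frac{d\theta}{\sin\theta}=2\ln\cot(\eta/2)\le2\nu.$$

Use Cauchy–Schwarz on $[\eta,\pi-\eta]$ and $F\le L$ on the two remaining intervals. This gives

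$$\frac1\pi\int_0^\pi F\,d\theta\le\frac2\pi\sqrt\nu\,\varepsilon_t+\frac4\pi Le^{-\nu}.$$

Multiplying by $\|b\|_{\ell^2}$ and adding the two contributions, we find

$$\dot Y\le\Big(\sqrt{2/\pi}+\frac1\pi\Big)\varepsilon_t+Le^{-\nu}\le\frac98\varepsilon_t+Le^{-\nu}.$$

Hence $Y(T)\le\Delta$. At $t=T$, Eq. (C1) gives $g_n\ge(n-q)_+$. ∎

### 4. Completing the proof

Let $r=\lceil6\sqrt S\Delta\rceil$ and $m=q+r$. Truncating the series for $A_j\Phi_T$ to $|n|\le m$ gives a polynomial in $u=\cos\theta$ of degree at most $m$. Its uniform error is at most $\delta_j=2\sum_{n>m}\|A_j\phi_n(T)\|$. Cauchy–Schwarz and Lemma C2 give

$$\sum_j\delta_j^2\le4\Big(\sum_{n>m}\frac1{(n-q)^2}\Big)\sum_{n>m}(n-q)^2\sum_j\|A_j\phi_n(T)\|^2\le\frac{4\Delta^2}r.$$

By Lemma B1,

$$\mathcal C(S)\le6(q+r)+1+\frac{324S\Delta^2}r\le6q+7+90\sqrt S\Delta.$$

Choose $\nu=1+\ln[S(1+LT)]$, so that $(1+LT)e^{-\nu}=1/(eS)$. Since $25+90/e<59$,

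$$\mathcal C(S)\le18RT+\frac{405}4\sqrt S\int_0^T\varepsilon_t\,dt+12\ln[S(1+LT)]+59.$$

For $R=\sqrt{2L\ln S}$, Lemma C1 gives $\sqrt S\,\varepsilon_t\le2\sqrt{L(1+S\bar{\mathcal T}_t)}$, and Eq. (4) follows. For $R=L$ we have $\varepsilon_t=0$, which gives Eq. (5). ∎

## Appendix D: Proof of Theorem 2

Put $v=kL$, fix an integer $\lambda\ge1$, and let $R=2\sqrt{v\lambda}$. Write $\mathcal A_t=-i[H_1(t),\cdot\,]$, and let $\|\cdot\|_1$ denote the trace norm.

### 1. A substitute for the encoding generator

**Lemma D1.** *There is a Hermiticity-preserving linear map $\tilde{\mathcal A}_t$, depending only on $H_1(t)$ and $R$, such that $\|\tilde{\mathcal A}_t\|_{1\to1}\le R$ and*

$$\|(\mathcal A_t-\tilde{\mathcal A}_t)\rho\|_1\le Re^{-2\lambda}$$

*for every $k$-producible state $\rho$.*

*Proof.* Let $f(z)=e^{-izH_1}\rho\,e^{izH_1}$ and $y=\operatorname{Im}z$. For pure $\rho$,

$$\|f(z)\|_1=\big(\langle e^{2yH_1}\rangle\langle e^{-2yH_1}\rangle\big)^{1/2}.$$

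In a pure $k$-producible state, $H_1$ is a sum of independent block variables. Their ranges have lengths at most $k_i$, the numbers of data qubits in the blocks, and $\sum_ik_i^2\le v$. The mean of $H_1$ cancels between the two factors above. Hoeffding's lemma therefore gives

$$\|f(z)\|_1\le e^{vy^2/2}. \tag{D1}$$

By convexity, this holds for every $k$-producible state.

We take the nodes and weights of Boas's differentiation formula [19],

$$z_n=\frac{(2n+1)\pi}{2R},\qquad c_n=\frac{4R(-1)^n}{\pi^2(2n+1)^2},$$

and define

$$\tilde{\mathcal A}_tX=\sum_{n\in\mathbb Z}c_n\,e^{-iz_nH_1}Xe^{iz_nH_1}.$$

Its norm is at most $\sum_n|c_n|=R$.

The function $f(z)/(z^2\cos Rz)$ has residue $\mathcal A_t\rho$ at $0$ and residue $-c_nf(z_n)$ at $z_n$. Fix $y>0$ and integrate it around the rectangle $|\operatorname{Re}z|\le N\pi/R$, $|\operatorname{Im}z|\le y$, with $N$ a positive integer. On the vertical sides $|\cos Rz|\ge1$, so their contributions vanish as $N\to\infty$. On the horizontal sides $|\cos Rz|\ge\sinh Ry$. With Eq. (D1),

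$$\|(\mathcal A_t-\tilde{\mathcal A}_t)\rho\|_1\le\frac{e^{vy^2/2}}{\pi\sinh Ry}\int_{\mathbb R}\frac{dx}{x^2+y^2}=\frac{e^{vy^2/2}}{y\sinh Ry}.$$

At $y=R/v$, the right side equals $Re^{2\lambda}/(4\lambda\sinh4\lambda)\le Re^{-2\lambda}$. ∎

### 2. Local polynomial approximation

Divide $[-1,1]$ into $\lceil RT/\lambda\rceil$ equal intervals. In an interval with center $u_0$, write $u=u_0+s$, so that $RT|s|\le\lambda$. Let $\mathcal P_{t,t'}$ be the channel carrying the system from time $t'$ to time $t$ at input $u_0$. The instantaneous channels are the same for all inputs, so Duhamel's formula reads

$$\rho_t(u)=\rho_t(u_0)+s\int_0^t\mathcal P_{t,t'}\mathcal A_{t'}\rho_{t'}(u)\,dt'.$$

For a family $X_t$ of Hermitian operators, define

$$(\mathcal KX)_t=\int_0^t\mathcal P_{t,t'}\tilde{\mathcal A}_{t'}X_{t'}\,dt'.$$

Channels contract the trace norm. Applying Lemma D1 to the actual states $\rho_{t'}(u)$ gives

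$$\rho(u)=\rho(u_0)+s\mathcal K\rho(u)+E,\qquad\|E_t\|_1\le e^{-2\lambda}R|s|t.$$

Iterating this identity $4\lambda$ times yields

$$\rho(u)=\sum_{n<4\lambda}s^n\mathcal K^n\rho(u_0)+s^{4\lambda}\mathcal K^{4\lambda}\rho(u)+\sum_{n<4\lambda}s^n\mathcal K^nE.$$

The first sum is a polynomial in $s$. Since $\|(\mathcal KX)_t\|_1\le R\int_0^t\|X_{t'}\|_1dt'$, the remaining terms at time $T$ have total trace norm at most

$$\frac{\lambda^{4\lambda}}{(4\lambda)!}+e^{-2\lambda}\sum_{n\ge1}\frac{\lambda^n}{n!}\le(e/4)^{4\lambda}+e^{-\lambda}\le2e^{-\lambda}.$$

### 3. The spectrum

After the POVM, Lemma B2 applies with $\delta=2e^{-\lambda}$ and a space of piecewise polynomials of dimension

$$m=4\lambda\lceil RT/\lambda\rceil\le8T\sqrt{v\lambda}+4\lambda.$$

Hence $\alpha_n\le4\sqrt{10}\,e^{-\lambda/2}$ whenever $n\ge16T\sqrt{v\lambda}+8\lambda$.

Given $n$, put $\mu=\min\{n^2/(1024vT^2),\,n/16\}$. If $\mu\ge1$, the choice $\lambda=\lfloor\mu\rfloor$ is admissible and gives $\alpha_n\le21e^{-\mu/2}$. If $\mu<1$, the same inequality follows from $\alpha_n\le1$. This proves Eq. (6).

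Equation (2) implies $\mathcal C(S)\le\sum_n\min\{1,S\alpha_n\}$, so

$$\mathcal C(S)\le\sum_{n\ge0}\min\big\{1,21Se^{-n^2/(2048vT^2)}\big\}+\sum_{n\ge0}\min\big\{1,21Se^{-n/32}\big\}.$$

Comparison with integrals bounds these sums by $O(1+T\sqrt{v\Lambda})$ and $O(\Lambda)$, respectively. This proves Eq. (7). ∎

## Appendix E: Proof of Theorem 3

### 1. Upper bounds

The assumptions give $\Lambda\le2LT$, and hence $\Lambda\le T\sqrt{L\Lambda}$. Also $\ln(1+LT)\le\sqrt{LT}\le T\sqrt L$. The additive terms in Eqs. (4), (5) and (7) can therefore be absorbed into the leading ones. Equations (4) and (5), with Jensen's inequality in $t$, give the upper bound in (a). Equations (5) and (7) give the upper bound in (b).

### 2. A heralded Fourier measurement

**Lemma E1.** *Suppose the final state is pure and that a fixed contraction $F$ maps it, up to a global phase, to*

$$\sqrt{\epsilon/M}\,\sum_{a=0}^{M-1}e^{i\pi au}|a\rangle,$$

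*where $\epsilon\ge1/(8S)$. Then some POVM gives $\mathcal C(S)\ge M/66$.*

*Proof.* The vectors $|\xi_j\rangle=(2M)^{-1/2}\sum_{a<M}e^{i\pi aj/M}|a\rangle$, for $0\le j<2M$, resolve the identity. Use the POVM elements $F^\dagger|\xi_j\rangle\langle\xi_j|F$ together with the failure element $I-F^\dagger F$. Then

$$x_j(u)=\frac\epsilon{2M}\sum_{|m|<M}\Big(1-\frac{|m|}M\Big)e^{i\pi m(u-j/M)}.$$

For $1\le m\le M/2$, take $f_m(u)=\sqrt2\cos(\pi mu)$. Give outcome $j$ the weight $w_j=\sqrt2\cos(\pi mj/M)$, and give failure the weight zero. Discrete orthogonality yields

$$\mathbf w\cdot\mathbf x=\epsilon(1-m/M)f_m,\qquad\mathbf w^{\mathsf T}\mathbf V\mathbf w\le\mathbf w^{\mathsf T}\mathbf D\mathbf w=\epsilon.$$

By Eq. (B1), $C_S[f_m]\ge(1+4/(\epsilon S))^{-1}\ge1/33$. Together with the constant function, which has capacity one, these form at least $M/2$ orthonormal functions. ∎

### 3. The process

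Let $|\chi\rangle=\sum_s\sqrt{p_s}\,|\chi_s\rangle$ be a state of the data qubits, where $|\chi_s\rangle$ is a unit vector of Hamming weight $ks$. Suppose that

$$p_s\ge\frac1{8SN}\quad\text{for }N\text{ consecutive values }s=s_0,\dots,s_0+N-1. \tag{E1}$$

Set $H_0=0$, $h_l=1$ and $n=\lfloor T/2\pi\rfloor\ge T/4\pi$. Up to a global phase, a string of Hamming weight $b$ acquires the phase $e^{ibut}$ in time $t$. The process has three stages.

1. Keep the data in $|0^L\rangle$ for time $T-2\pi n$.
2. Prepare an ancillary counter in the uniform superposition of $|a\rangle$, $0\le a<nk$. During a period of length $\pi n$, use counter-controlled flips to hold the first $k$ data qubits in $|1^k\rangle$ for time $\pi a/k$, and in $|0^k\rangle$ for the rest. The data end in $|0^L\rangle$, and branch $a$ has gained the phase $e^{i\pi au}$.
3. Prepare $|\chi\rangle$ on the data and wait for time $\pi n$.

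The final state is

$$\sum_{a,s}\sqrt{\frac{p_s}{nk}}\;e^{i\pi(a+nks)u}\,|a\rangle|\chi_s\rangle.$$

For $s$ in the window of Eq. (E1), let $F$ send $|a\rangle|\chi_s\rangle$ to $(8SNp_s)^{-1/2}|a+nk(s-s_0)\rangle$. Let it vanish on the orthogonal complement of these vectors. This is a contraction, and Lemma E1 applies with $M=nkN$ and $\epsilon=1/(8S)$. Thus

$$\mathcal C(S)\ge\frac{nkN}{66}\ge\frac{TkN}{264\pi}. \tag{E2}$$

The state is $k$-producible during the first two stages. When $k=1$, only one data bit is random during those stages, so the total correlation is zero. It remains to choose $|\chi\rangle$.

We use the standard estimate $\binom Bs\ge(2B)^{-1/2}e^{B\mathsf h(s/B)}$, where $\mathsf h$ is binary entropy in nats [20]. Since $\ln2-\mathsf h(p)\le4(p-\frac12)^2$, it implies

$$2^{-B}\binom Bs\ge(2B)^{-1/2}e^{-N^2/B}\qquad\text{for }|s-B/2|\le N/2,\quad1\le N\le B. \tag{E3}$$

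This range contains at least $N$ consecutive integers.

### 4. Bounded entanglement depth

Let $B=\lfloor L/k\rfloor\ge L/(2k)$. Take $|\chi\rangle$ to be $B$ copies of $(|0^k\rangle+|1^k\rangle)/\sqrt2$, with any remaining qubits in $|0\rangle$. The process is then $k$-producible throughout, and $p_s=2^{-B}\binom Bs$.

Choose $N=\min\{B,\lfloor\sqrt{B\Lambda}\rfloor\}$. Then $N\ge\sqrt B/2$ and $N^2/B\le\Lambda$. On the window, Eq. (E3) gives

$$Np_s\ge\frac1{2\sqrt2\,eS}\ge\frac1{8S},$$

so Eq. (E1) holds. Moreover, $kN\ge\frac14\min\{L,\sqrt{kL\Lambda}\}$. Equation (E2) proves the lower bound in (b).

### 5. Bounded total correlation

Take $k=1$. The preceding construction has zero total correlation at all times, and it proves the lower bound in (a) when $S\kappa\le8\Lambda$.

Suppose now that $S\kappa>8\Lambda$. Put

$$N=\min\big\{L,\lfloor\sqrt{LS\kappa/2}\rfloor\big\}\ge\sqrt L.$$

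Fix $N$ consecutive weights within $N/2$ of $L/2$. Let $Q$ be the distribution that picks one of these weights uniformly and then picks a uniform string of that weight. Let $U$ be uniform on all strings. By Eq. (E3),

$$D(Q\|U)\le\ln\frac{\sqrt{2L}}N+\frac{N^2}L\le\frac{2N^2}L\le S\kappa.$$

Define

$$P=\Big(1-\frac1S\Big)U+\frac1SQ,\qquad|\chi\rangle=\sum_b\sqrt{P(b)}\,|b\rangle.$$

Each weight in the window has probability at least $1/(SN)$, so Eq. (E1) holds.

During stage 3, the bit-string distribution is $P$ for every $u$. Among product distributions, the product of the marginals of $P$ minimizes $D(P\|\cdot)$. By this fact and convexity,

$$\mathcal T_t(u)\le D(P\|U)\le\frac{D(Q\|U)}S\le\kappa.$$

Since $N\asymp\min\{L,\sqrt{L(\Lambda+S\kappa)}\}$, Eq. (E2) completes the proof. ∎

For the remark on Fisher information in Sec. III A, the final state before the measurement has quantum Fisher information $4\pi^2\operatorname{Var}(a+ns)$. In both cases with $k=1$, the variables $a$ and $s$ are independent, $\operatorname{Var}(a)\le n^2/12$, and $\mathbb E(s-L/2)^2\le L/4+L\kappa/8$. Since $2\pi n\le T$, the Fisher information is at most $LT^2$ whenever $\kappa\le1$.

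## Appendix F: Proof of Proposition 4

Let $J\ge0$ be the largest integer with $192\cdot2^J\le L$. For $r=0,\dots,J$, put $n_r=24(J-r+1)$ and prepare $2n_r$ GHZ states, each on $2^r$ qubits. This uses

$$48\sum_{r=0}^J(J-r+1)2^r\le192\cdot2^J$$

qubits. The others stay in $|0\rangle$.

Encode for time $\pi$ with $H_0=0$ and $h_l=1$. Write $\varphi=\pi u$, which is uniform on the circle. CNOT gates turn each block at level $r$ into $(|0\rangle+e^{i2^r\varphi}|1\rangle)/\sqrt2$ on one qubit, with the rest in $|0\rangle$. Single-qubit rotations then make the computational-basis measurement read $\sigma^x$ on half of these blocks and $\sigma^y$ on the other half. The final state is a product state for every $u$.

An outcome string $b$ gives, at each level, two averages of $n_r$ independent signs. Their means are $\cos2^r\varphi$ and $\sin2^r\varphi$. Let $\Omega_b$ be the set of phases for which every average lies within $1/2$ of its mean. Hoeffding's inequality gives

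$$\sum_b\mathbb E_u[x_b\mathbf 1_{\Omega_b}]\ge1-4\sum_{r=0}^Je^{-n_r/8}\ge1-\frac4{e^3-1}>\frac12.$$

If $\varphi,\varphi'\in\Omega_b$, then $|e^{i2^r\varphi}-e^{i2^r\varphi'}|\le\sqrt2$ for all $r\le J$. Let $\delta\in[0,\pi]$ be their distance on the circle. Each $2^r\delta$ is then within $\pi/2$ of $2\pi\mathbb Z$. The case $r=0$ gives $\delta\le\pi/2$. If $2^r\delta\le\pi/2$ and $r<J$, then $2^{r+1}\delta\le\pi$, which forces $2^{r+1}\delta\le\pi/2$. By induction, $\delta\le2^{-J}\pi/2$. Hence $\Omega_b$ has probability at most $2^{-J-1}$.

Equation (2) at $S=1$ and two applications of Cauchy–Schwarz now give

$$\mathcal C(1)=\sum_b\frac{\mathbb E_ux_b^2}{\mathbb E_ux_b}\ge2^{J+1}\sum_b\frac{(\mathbb E_u[x_b\mathbf 1_{\Omega_b}])^2}{\mathbb E_ux_b}\ge2^{J+1}\Big(\sum_b\mathbb E_u[x_b\mathbf 1_{\Omega_b}]\Big)^2\ge2^{J-1}>\frac L{768}.\qquad∎$$
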